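# The Exact Threshold for Clustering Time Series by Trend Parallelism

Claude

*Autonomous unpublished manuscript*

This article determines how far from parallel the trends of many time series must be for their groups to be recovered without error. The series are independent and share one unknown error law. That law may be nonlinear, non-Gaussian and locally stationary, and it has geometrically decaying dependence and at least four moments. The number of series diverges, at most at a polynomial rate set by the number of moments. For a fixed number of groups whose trend differences have fixed shapes, I obtain the threshold with its exact constant, allowing unequal groups and singletons. It is governed by a long-run Fisher information, which can exceed the reciprocal of the long-run variance by an arbitrary factor. Above the threshold, a polynomial-time procedure succeeds without knowing the error law or the number of groups. Below it, every procedure fails even when the law and the group trends are known, provided the errors contain an independent Gaussian white noise, however small. This proviso cannot simply be dropped. Under the same proviso, the method also estimates the vertical shifts efficiently.

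KEY WORDS: Adaptive estimation; Exact recovery; Fisher information; Locally stationary processes; Semiparametric efficiency.

## 1. INTRODUCTION

Large collections of time series are often summarized by grouping those whose trends differ only in level. The difficulty is that serially dependent errors produce slow movements of their own. One would like to know how small a departure from parallelism can still be resolved, and which feature of the errors sets the limit.

Degras et al. (2012) grouped trends by repeated testing. Zhang (2013) proposed an information criterion and proved its consistency for $p=O(n^\iota)$ series of length $n$, $\iota<1/4$, when the groups stay a fixed distance apart. Thresholding and multiscale methods were later developed by Vogt and Linton (2017, 2020) and Khismatullina and Vogt (2022). All of these methods smooth the observations linearly, so for time trends their precision is set by the long-run variance.

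Exact recovery thresholds are known for Gaussian mixtures (Chen and Yang 2021; Ndaoud 2022). For general mixtures, Dreveton et al. (2024) bounded the clustering error through the Chernoff information and attained the bound in certain parametric families. These results do not evaluate that information for a nonlinear dependent process, nor do they show how to attain it when the law is unknown.

For independent observations, a shift between two samples can be estimated as well without knowing the error density as with it (Stein 1956; Beran 1974). The extensions to time series by Kreiss (1987), Drost, Klaassen, and Werker (1997) and Robinson (2005) use a parametric model for the dynamics to recover independent innovations. No such model is assumed here.

Following Zhang (2013), let
$$y_{k,i}=\mu_k(i/n)+e_{k,i},\qquad k=1,\dots,p,\quad i=1,\dots,n. \tag{1}$$
The target is the partition $\mathcal P_0=\{\mathcal S_1,\dots,\mathcal S_Q\}$ into classes of parallel trends. For $k\in\mathcal S_q$ write $\mu_k=\mu_{\mathcal S_q}+c_k$, where $\sum_{k\in\mathcal S_q}c_k=0$. I introduce a function $v$, never larger than the long-run variance. Under the conditions of Theorem 2.3, the threshold for a pair of groups is
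$$\left[n\min_c\int_0^1\frac{\{\mu_{\mathcal S_q}(t)-\mu_{\mathcal S_{q'}}(t)-c\}^2}{v(t)}\,dt\right]^{1/2}=(2\log|\mathcal S_q|)^{1/2}+(2\log|\mathcal S_{q'}|)^{1/2},$$
up to $o\{(\log p)^{1/2}\}$.

The argument has two main ingredients. First, functions of the increments of a series are almost free of its trend, so they can be used to cancel noise. This creates a bias, but the bias is common to all series and leaves parallelism intact. Second, for the converse, I cut the series into blocks and reveal the hidden innovations at the block boundaries. This makes the likelihood factorize. Lemma A.3 shows that, when the errors have a Gaussian component, it adds asymptotically no information.

Section 2 states the results, Section 3 summarizes the algorithm, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Model Assumptions

Let $e_{k,i}=G(i/n;\mathcal F_{k,i})$, where $\mathcal F_{k,i}=(\dots,\epsilon_{k,i-1},\epsilon_{k,i})$ and the innovations are independent and identically distributed (iid) over $k$ and $i$. The function $G$ depends on neither $k$ nor $n$. The index $k$ is dropped when only one series is involved. Let $\mathcal F_i^\star$ be $\mathcal F_i$ with $\epsilon_0$ replaced by an independent copy (Wu 2005). Write $\|\cdot\|_r$ for the $\mathcal L^r$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm.

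(A1) $EG(t;\mathcal F_0)=0$, and for some $r\ge4$, $\rho\in(0,1)$ and $C<\infty$, for all $s,t\in[0,1]$ and $i\ge0$,
$$\|G(t;\mathcal F_0)\|_r\le C,\quad \|G(t;\mathcal F_i)-G(t;\mathcal F_i^\star)\|_r\le C\rho^i,\quad \|G(t;\mathcal F_0)-G(s;\mathcal F_0)\|\le C|t-s|.$$

(A2) The $\mu_k$ are Lipschitz, with a constant that does not depend on $k$ or $n$.

The next condition is used only for lower bounds.

(A3) $\epsilon_i=(\eta_i,Z_i)$, where $Z_i$ is standard normal and independent of $\eta_i$, and $G(t;\mathcal F_i)=H(t;\dots,\eta_{i-1},\eta_i)+\delta Z_i$ for some $\delta>0$.

For a Lipschitz function $\psi:\mathbb R^L\to\mathbb R$, put
$$\psi_i(t)=\psi\{G(t;\mathcal F_i),\dots,G(t;\mathcal F_{i-L+1})\},\qquad \sigma_t^2(\psi)=\sum_{l\in\mathbb Z}\operatorname{cov}\{\psi_0(t),\psi_l(t)\}.$$
Call $\psi$ *equivariant* if $\psi(x+c\mathbf 1)=\psi(x)+c$ for all $x$ and $c$. Define
$$v(t)=\inf\{\sigma_t^2(\psi):L\ge1,\ \psi\text{ Lipschitz and equivariant}\}. \tag{2}$$
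The identity map gives the long-run variance $g(t)$, so $v\le g$. Let $\dot\psi$ denote the sum of the partial derivatives of $\psi$.

**Proposition 2.1.** Assume (A1).

(i) If $\psi$ has bounded continuous first and second derivatives, then $v(t)\{E\dot\psi_0(t)\}^2\le\sigma_t^2(\psi)$.

(ii) Let $v_\delta$ be the function (2) after independent $N(0,\delta^2)$ white noise is added to the errors. Then $v_\delta\ge v+\delta^2$, and $v_\delta(t)\to v(t)$ as $\delta\to0$.

Part (i) is the variational inequality by which Huber (1964) characterized Fisher information, with the variance replaced by the long-run variance. I therefore call $1/v$ the *long-run Fisher information*. For independent data, the link between equivariant estimation and Fisher information is due to Port and Stone (1974).

### 2.2 Semiparametric Estimation

Let $x=(x_0,x_1,\dots)$ stand for the current and lagged values of a series. List as $\phi_1,\phi_2,\dots$ all functions $\cos(a^\top x)$ and $\sin(a^\top x)$, where $a$ is a finite rational vector whose entries sum to zero. By inserting zero functions if necessary, arrange that $\phi_j$ uses only $x_0,\dots,x_j$ and has $\sum_l|a_l|\le j$. For an integer $D=D_n$, let $u_{k,i}\in\mathbb R^{D+1}$ consist of $y_{k,i}$ followed by $\phi_j(y_{k,i},y_{k,i-1},\dots)$, $j=1,\dots,D$.

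Put $\ell=\lfloor n^{1/3}\rfloor$ and $J=\lfloor(n-D)/(2\ell D)\rfloor$. Starting at $i=D+1$, form $D$ consecutive bins, each made of $2J$ blocks of length $\ell$. Let $T_{k,b,j}$ be the sum of $u_{k,i}$ over block $j$ of bin $b$, and let $\bar u_{k,b}$ be the average of $u_{k,i}$ over the bin. Using block differences as in Wu and Zhao (2007), set
$$\hat\Sigma_b=\frac1{2J\ell p}\sum_{k=1}^p\sum_{j=1}^J(T_{k,b,2j}-T_{k,b,2j-1})(T_{k,b,2j}-T_{k,b,2j-1})^\top .$$
For $w=(w_0,\dots,w_D)^\top$, define
$$\hat v_b=\min_{w:\,w_0=1}w^\top(\hat\Sigma_b+D^{-1}\mathrm I)w,\qquad z_{k,b}=\hat w_b^\top\bar u_{k,b}, \tag{3}$$
where $\hat w_b$ is the minimizer. This is a ridge regression of the level on functions of the increments, in the spirit of the residual-augmented least squares of Im and Schmidt (2008). For $k\in\mathcal S_q$, estimate the shift by
$$\hat c_k=\sum_{b=1}^D\hat\omega_b\Big(z_{k,b}-|\mathcal S_q|^{-1}\sum_{l\in\mathcal S_q}z_{l,b}\Big),\qquad \hat\omega_b=\hat v_b^{-1}\Big/\sum_{b'=1}^D\hat v_{b'}^{-1}.$$
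Let $v_*=(\int_0^1v^{-1})^{-1}$, with $v_*=0$ if the integral is infinite.

**Theorem 2.1.** Assume (A1), (A2), $p=O(n^\iota)$ for some $\iota<r/6$, $D\to\infty$ and $D\le\log n$. Let $|\mathcal S_q|\ge2$ and $N_q=n|\mathcal S_q|/(|\mathcal S_q|-1)$.

(i) $N_q^{1/2}(\hat c_k-c_k)\Rightarrow N(0,v_*)$.

(ii) Suppose also that (A3) holds and $|\mathcal S_q|$ is fixed. Let $\tilde c_k$ be any estimator, which may use every feature of the model except $c=(c_l)_{l\in\mathcal S_q}$. For every bounded, continuous, even loss $W$ that is nondecreasing on $[0,\infty)$,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|c|\le Mn^{-1/2}}EW\{N_q^{1/2}(\tilde c_k-c_k)\}\ge EW\{N(0,v_*)\}.$$

The law of $\hat c_k-c_k$ does not depend on $c$, so $\hat c_k$ attains this bound. The corresponding variance in Zhang (2013, Theorem 2.1) is $\int_0^1g\ge v_*$.

### 2.3 High-Dimensional Clustering

For a function $h$ bounded away from zero and infinity, define the seminorm
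$$d_h(f)=\min_{c\in\mathbb R}\Big[\int_0^1\{f(t)-c\}^2/h(t)\,dt\Big]^{1/2}.$$
Since $v$ may vanish, put $d_v=\lim_{\varepsilon\downarrow0}d_{v+\varepsilon}$, which may be infinite.

Regard $z_k$ as the step function equal to $z_{k,b}$ on $((b-1)/D,b/D]$. Join series $k$ and $l$ when
$$n^{1/2}d_1(z_k-z_l)\le\lambda_n, \tag{4}$$
and let $\hat{\mathcal P}$ be the set of connected components. The growth conditions are
$$p\to\infty,\quad p=O(n^\iota)\text{ for some }\iota<r/6,\quad D\to\infty,\quad D+\log Q=o(\lambda_n^2),\quad\lambda_n^2=o(\log p). \tag{5}$$
The following condition keeps the shapes of the trend differences from becoming rougher as $n$ grows.

(A4) For $q\ne q'$, the Lipschitz constant of $\mu_{\mathcal S_q}-\mu_{\mathcal S_{q'}}$ is at most $Cd_1(\mu_{\mathcal S_q}-\mu_{\mathcal S_{q'}})$, with $C$ fixed.

**Theorem 2.2.** Assume (A1), (A2), (A4) and (5). Suppose that for some $\varepsilon>0$, all large $n$ and all $q\ne q'$,
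$$n^{1/2}d_{v+\varepsilon}(\mu_{\mathcal S_q}-\mu_{\mathcal S_{q'}})\ge(2\log|\mathcal S_q|)^{1/2}+(2\log|\mathcal S_{q'}|)^{1/2}+\varepsilon(\log p)^{1/2}. \tag{6}$$
Then $\operatorname{pr}(\hat{\mathcal P}=\mathcal P_0)\to1$.

To show that (6) is sharp, fix $Q\ge2$, a Lipschitz function $\mu$, and pairwise nonparallel Lipschitz functions $f_1,\dots,f_Q$. Let the trends in $\mathcal S_q$ be parallel to $\mu+\gamma_nf_q$, where
$$\gamma_n=(2\log p/n)^{1/2},\qquad\log|\mathcal S_q|/\log p\to a_q\in[0,1]. \tag{7}$$
A singleton has $a_q=0$. Put
$$\Gamma=\min_{q\ne q'}\big\{d_v(f_q-f_{q'})-a_q^{1/2}-a_{q'}^{1/2}\big\}.$$

**Theorem 2.3.** Assume (A1), (5) and the setting of (7).

(i) If $\Gamma>0$, then $\operatorname{pr}(\hat{\mathcal P}=\mathcal P_0)\to1$, whatever the vertical shifts.

(ii) If $\Gamma<0$ and (A3) holds, there are constants $\beta_1,\dots,\beta_Q$ with the following property. Allocate the series uniformly at random to groups of the given sizes, and give the members of $\mathcal S_q$ the trend $\mu+\gamma_n(f_q+\beta_q)$. Then $\operatorname{pr}(\tilde{\mathcal P}=\mathcal P_0)\to0$ for every estimator $\tilde{\mathcal P}$, even one that knows $G$, these $Q$ trends and the group sizes.

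(iii) If $\Gamma<0$ and (A3) is not assumed, the conclusion of (ii) holds once independent $N(0,\delta^2)$ white noise is added to the errors, for every $\delta>0$.

For groups of comparable size, the threshold is thus $n\min_{q\ne q'}d_v^2(\mu_{\mathcal S_q}-\mu_{\mathcal S_{q'}})=8\log p$. Under (A3) it is the same whether or not the error law is known.

## 3. IMPLEMENTATION

The procedure has three steps.

1. (Filtering) Compute the block sums and solve the $D$ ridge problems (3).
2. (Linking) Compute the distances (4) and take connected components.
3. (Estimation) Compute $\hat c_k$ within each component.

It takes $O(npD^2+p^2D)$ operations. One admissible choice is $D=\lceil(\log p)^{1/2}\rceil$ and $\lambda_n=(\log p)^{2/5}$, which allows $\log Q=o\{(\log p)^{4/5}\}$.

No constant in $\lambda_n$ has to be matched to the errors. After filtering, each group forms a nearly Gaussian cloud whose internal gaps are $o\{(\log p)^{1/2}\}$. Condition (6) leaves gaps of order at least $(\log p)^{1/2}$ between different clouds.

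## 4. EXAMPLES

*Gaussian errors.* Gaussian integration by parts shows that the long-run covariance between the errors and any equivariant filter of them equals $g(t)$. The Cauchy–Schwarz inequality then gives $v=g$.

*Autoregression.* Let $G(t;\mathcal F_i)=a(t)G(t;\mathcal F_{i-1})+\epsilon_i$, with $a$ Lipschitz and $\sup|a|<1$. Apply Proposition 2.1(i) to $\psi(x)=h\{x_0-a(t)x_1\}$ and optimize over $h$. This gives
$$v(t)\le g(t)/\{I_\epsilon\operatorname{var}(\epsilon_0)\},$$
where $I_\epsilon$ is the Fisher information of the innovations. Thus $v\le g/2$ for Laplace innovations.

For Rademacher innovations, which drive the simulations in Zhang (2013, Section 4.2), the choice $h(x)=\sin(\pi x)$ gives $v=0$. Every configuration (7) is then recovered. By Proposition 2.1(ii), adding a small Gaussian noise yields examples that satisfy (A3) with $g(t)/v(t)$ arbitrarily large.

*The role of (A3).* Let $e_i$ equal $e_{i-1}$ with probability $1/2$, and a fresh standard normal variable otherwise. Condition on the renewal times. A sum of $N$ consecutive values of an equivariant filter has covariance $N$ with the sum of the roughly $N/2$ normal variables involved. Hence $v\ge2$.

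Now let $Q=2$ and let $f_1-f_2$ be linear with any nonzero slope. Subtracting the correct trend from a series leaves a tie between neighbors with probability $1-2^{1-n}$. Subtracting the wrong trend almost surely leaves none. Someone who knows the two trends therefore recovers the groups, so Theorem 2.3(ii) is false without (A3).

## 5. CONCLUSION

When series share an error law, the limit to comparing their trends is set by the long-run Fisher information under the conditions above. That limit can be reached without modeling the dependence.

The conditions have some costs. The geometric decay in (A1) is stronger than the summability assumed by Zhang (2013). Theorem 2.2 requires $Q=p^{o(1)}$ and regular shapes, and the converse is proved for fixed $Q$. The common error law is essential to the method, since otherwise the bias of the filter would differ across series. Finally, the results are asymptotic for each fixed $G$. I give no rate at which the filter approaches the bound (2), and I have not studied finite-sample performance.

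## APPENDIX: TECHNICAL PROOFS

The constant $C$ may change between occurrences. The following are standard consequences of (A1); see Wu (2005).

- Redrawing or integrating out all innovations at lags $l$ and beyond changes $G(t;\mathcal F_i)$ by at most $C\rho^l$ in $\mathcal L^r$.
- For Lipschitz $\psi$, a sum of $N$ consecutive centered $\psi_i(t)$ has $\mathcal L^4$ norm $O(N^{1/2})$.
- The lag-$l$ covariance of $\psi_i(t)$ is at most $C\rho^{|l|}$ in absolute value, where $C$ depends on $\psi$ only through $L$ and its Lipschitz constant.

By dominated convergence, $\sigma_t^2(\psi)$ is continuous in $t$, so $v$ is measurable. It is also continuous under pointwise convergence of $\psi$ when $L$ and the Lipschitz constants stay bounded. Since $\sigma_t^2(\psi)=\lim N^{-1}\operatorname{var}\{\sum_{i=1}^N\psi_i(t)\}$, the map $\sigma_t$ is a seminorm.

**Proof. (Proposition 2.1)** Fix $t$ and write $e_i=G(t;\mathcal F_i)$.

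For (i), we may assume $E\psi_0=0$ and $E\dot\psi_0=1$. For $N\ge L$, let $\bar e=N^{-1}\sum_{i=1}^Ne_i$ and
$$\chi=\bar e+N^{-1}\sum_{i=1}^N\psi(e_i-\bar e,\dots,e_{i-L+1}-\bar e).$$
This is an equivariant Lipschitz function of $N+L-1$ consecutive errors. By Taylor's formula,
$$R:=\chi-N^{-1}\sum_{i=1}^N\psi_i=\bar e\Big(1-N^{-1}\sum_{i=1}^N\dot\psi_i\Big)+O(\bar e^2),$$
so $\|R\|=O(N^{-1})$. The Lipschitz constant of $R$ in the maximum norm is bounded in $N$. Hence its autocovariance at lag $l\ge3N$ is $O(N\rho^{l-2N})$, and $\sigma_t^2(R)\le6N\|R\|^2+o(1)\to0$. Taking a moving average does not change a long-run variance, so $v(t)^{1/2}\le\sigma_t(\chi)\le\sigma_t(\psi)+o(1)$.

For (ii), apply an equivariant $\psi$ to $e_i+\delta Z_i$. Its conditional mean given $(e_i)$ is obtained by applying $\bar\psi(x)=E\psi(x+\delta Z)$ to $(e_i)$, and $\bar\psi$ is Lipschitz and equivariant. By integration by parts, the conditional covariance of $\sum_{i=1}^N\psi_i$ with $\sum_{i=2-L}^NZ_i$ is $\delta N$. The conditional variance of the first sum is therefore at least $\delta^2N^2/(N+L)$. Decomposing the variance gives $v_\delta\ge v+\delta^2$. For fixed $\psi$ the long-run variance is continuous in $\delta$, which gives $\limsup_{\delta\to0}v_\delta(t)\le v(t)$. □

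The next lemma reduces the filtered data to a Gaussian array. Let $\mathcal B_b=((b-1)/D,b/D]$ and $\bar\mu_{k,b}=D\int_{\mathcal B_b}\mu_k$.

**Lemma A.1.** Assume (A1), (A2), $p=O(n^\iota)$ with $\iota<r/6$, $D\to\infty$ and $D\le\log n$. There are nonrandom $s_b\ge0$ and $v_b\in[D^{-1},C]$ with
$$D\int_{\mathcal B_b}v\le s_b^2\le v_b,$$
such that the step function $v^{(D)}$ with values $v_b$ converges to $v$ almost everywhere. Moreover, on a richer probability space there are iid standard normal $\zeta_{k,b}$, and random variables $\hat m_b$ not depending on $k$, such that for some $\kappa>0$,
$$\max_{k,b}\big|(n/D)^{1/2}(z_{k,b}-\bar\mu_{k,b}-\hat m_b)-s_b\zeta_{k,b}\big|+\max_b|\hat v_b-v_b|=O_p(n^{-\kappa}). \tag{8}$$

**Proof.** Let $\Sigma(t)$ be the long-run covariance matrix of $(x_0,\phi_1,\dots,\phi_D)$ applied to $\{G(t;\mathcal F_i)\}$, and let $\Sigma_b=D\int_{\mathcal B_b}\Sigma(t)\,dt$. Define $v_b$ and $w_b$ by (3) with $\Sigma_b$ in place of $\hat\Sigma_b$, and put $s_b^2=w_b^\top\Sigma_bw_b$. The stated inequalities hold because $\psi_w=x_0+\sum_jw_j\phi_j$ is equivariant and $\mathbf 1_0=(1,0,\dots,0)^\top$ is feasible. Also $|w_b|^2\le CD$.

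Any equivariant Lipschitz function has the form $x_0+h(x_1-x_0,\dots,x_{L-1}-x_0)$ with $h$ Lipschitz. Such an $h$ is a pointwise limit of trigonometric polynomials with rational frequencies and bounded Lipschitz constants. To see this, multiply $h$ by a smooth cutoff at scale $R$, extend it periodically with period a large integer multiple of $2\pi$, and take Fejér means. Hence $v(t)=\inf_w\sigma_t^2(\psi_w)$ over finitely supported $w$.

For each such $w$, continuity in $t$ gives $\limsup v^{(D)}(t)\le\sigma_t^2(\psi_w)$. Lebesgue's differentiation theorem gives $\liminf v^{(D)}\ge v$ almost everywhere. This proves the first assertion.

In the rest of the proof, $O^*$ hides powers of $\log n$, and bounds are uniform in the indices. Let $u^\circ_{k,i}$ be $u_{k,i}$ computed from the errors. Each $\phi_j$ ignores a common shift of its arguments, so
$$u_{k,i}=\mu_k(i/n)\mathbf 1_0+u^\circ_{k,i}+O^*(n^{-1}).$$
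The mean $Eu^\circ_{k,i}$ does not depend on $k$, and it changes by $O^*(|i-i'|/n)$ between times $i$ and $i'$. Let $m_b$ be its average over bin $b$.

Take $m=\lceil\log^2n\rceil$ and $\xi_{k,i}=E(u^\circ_{k,i}\mid\epsilon_{k,i-m},\dots,\epsilon_{k,i})-Eu^\circ_{k,i}$. In $\mathcal L^r$, this differs from $u^\circ_{k,i}-Eu^\circ_{k,i}$ by less than any power of $n^{-1}$. By $m$-dependence, a sum of any $N$ of the $\xi_{k,i}$ has $\mathcal L^r$ norm $O^*(N^{1/2})$.

Let $\tilde T_{k,b,j}$ be the sum of the $\xi_{k,i}$ over a block with its first $m$ indices removed. These sums are independent. Comparing covariances at lags up to $m$ gives $\operatorname{cov}(\tilde T_{k,b,j})=\ell\Sigma(t)+O^*(1)$ for any $t$ within $O^*(\ell/n)$ of the rescaled block. The rescaled endpoints of bin $b$ are within $O^*(\ell/n)$ of those of $\mathcal B_b$. Consequently,
$$(2J\ell)^{-1}\sum_j\operatorname{cov}(\tilde T_{k,b,j})=\Sigma_b+O^*(n^{-1/3}), \tag{9}$$
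$$\Big\|(n/D)^{1/2}(\bar u_{k,b}-\bar\mu_{k,b}\mathbf 1_0-m_b)-(2J\ell)^{-1/2}\sum_j\tilde T_{k,b,j}\Big\|_r=O^*(n^{-1/6}). \tag{10}$$

Each difference $T_{k,b,2j}-T_{k,b,2j-1}$ is within $O^*(1)$ of $\tilde T_{k,b,2j}-\tilde T_{k,b,2j-1}$ in $\mathcal L^4$. Independence and (9) give $\|\hat\Sigma_b-\Sigma_b\|=O^*(n^{-1/6})$. Now $w_b=v_b(\Sigma_b+D^{-1}\mathrm I)^{-1}\mathbf 1_0$, the same formula holds for $\hat w_b$, and both inverses have norm at most $D$. Thus
$$\max_b(|\hat w_b-w_b|+|\hat v_b-v_b|)=O_p^*(n^{-1/6}). \tag{11}$$

Sakhanenko's theorem (see Shao 1995) states that a sum of independent centered variables $X_j$ can be coupled with a centered normal variable of the same variance, so that the $r$th absolute moment of the difference is at most $C_r\sum_jE|X_j|^r$. Apply it to the $w_b^\top\tilde T_{k,b,j}$, independently for each $(k,b)$. Together with (9), it gives
$$\Big\|(2J\ell)^{-1/2}\sum_jw_b^\top\tilde T_{k,b,j}-s_b\zeta_{k,b}\Big\|_r=O^*(J^{1/r-1/2}+n^{-1/6})=O^*(n^{-1/6}).$$
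Put $\hat m_b=\hat w_b^\top m_b$. Taking maxima over $(k,b)$ costs a factor $(pD)^{1/r}$. By (10) and (11), the left side of (8) is $O_p^*(p^{1/r}n^{-1/6})$. □

**Proof. (Theorem 2.1(i))** Define $\omega_b$ like $\hat\omega_b$, with $v_b$ in place of $\hat v_b$. By (8), $N_q^{1/2}(\hat c_k-c_k)$ differs by $o_p(1)$ from a centered normal variable with variance $\Omega_n=D\sum_b\omega_b^2s_b^2$.

Since $s_b^2\le v_b$, we have $\Omega_n\le(\int1/v^{(D)})^{-1}$, so $\limsup\Omega_n\le v_*$ by Fatou's lemma. Conversely, let $\omega(t)=D\omega_b$ on $\mathcal B_b$, so that $\int\omega=1$. Then $\Omega_n\ge\int\omega^2v\ge v_*$ by the Cauchy–Schwarz inequality. □

The following elementary bound is uniform in the sample size. For precise asymptotics in fixed dimension, see Penrose (1998).

**Lemma A.2.** Let $\zeta_1,\dots,\zeta_N$ be iid standard normal in $\mathbb R^D$, $R=(2\log N)^{1/2}$ and $s\ge\max(2D^{1/2},4)$. With probability at least $1-2e^{-s^2/8}$, all $|\zeta_k|\le R+s$ and the graph joining points at distance at most $4s$ is connected.

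**Proof.** Gaussian concentration gives $\operatorname{pr}(\max_k|\zeta_k|>R+s)\le Ne^{-(R+s/2)^2/2}\le e^{-s^2/8}$. If $R\le s$, this also proves connectivity.

Otherwise, cover the centered ball of radius $R-s$ by at most $(2R/s)^D\le e^{Rs/2}$ closed balls of radius $s$ with centers in it. By symmetry and Jensen's inequality, each has Gaussian measure at least
$$e^{-(R-s)^2/2}\operatorname{pr}(|\zeta_1|\le s)\ge e^{Rs/2}/(2N).$$
So the probability that one of them is empty is at most $\exp(Rs/2-e^{Rs/2}/2)\le e^{-s^2/8}$.

If none is empty, choose a sample point in each. The balls cover a connected set, and points chosen in intersecting balls are within $4s$, so the chosen points are connected in the graph. Every point of norm at most $R+s$ is within $4s$ of a chosen point. □

**Proof. (Theorem 2.2)** Condition (5) implies $D\le\log n$ eventually, so Lemma A.1 applies. Let $\zeta_k=(\zeta_{k,b})_b$ and $R_q=(2\log|\mathcal S_q|)^{1/2}$. Take $s=c\lambda_n$ for a small constant $c>0$. By (5), the conclusions of Lemma A.2 hold in all groups simultaneously with probability tending to one.

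If $k$ and $l$ are in the same group, (8) gives $n^{1/2}d_1(z_k-z_l)\le C|\zeta_k-\zeta_l|+o_p(1)$ uniformly. For small $c$, every group is therefore connected under (4).

Now let $k\in\mathcal S_q$ and $l\in\mathcal S_{q'}$ with $q\ne q'$. Let $f=\mu_k-\mu_l$, and let $\bar f$ be the step function of its averages over the $\mathcal B_b$. Since $s_b^2\le v_b$, (8) gives
$$n^{1/2}d_{v^{(D)}+\varepsilon}(z_k-z_l)\ge n^{1/2}d_{v^{(D)}+\varepsilon}(\bar f)-|\zeta_k|-|\zeta_l|-o_p(1). \tag{12}$$
By (A4), the functions $\{f-f(0)\}/d_1(f)$ are uniformly bounded and Lipschitz. Also $1/(v^{(D)}+\varepsilon)\to1/(v+\varepsilon)$ in $L^1$, and $v$ is bounded. Hence $d_{v^{(D)}+\varepsilon}(\bar f)/d_{v+\varepsilon}(f)\to1$ uniformly over pairs.

We have $|\zeta_k|+|\zeta_l|\le R_q+R_{q'}+2s$. By (6), the right side of (12) exceeds $\varepsilon(\log p)^{1/2}/2$ for all such pairs, with probability tending to one. Since $d_1\ge\varepsilon^{1/2}d_{v^{(D)}+\varepsilon}$ and $\lambda_n^2=o(\log p)$, no such pair is joined. □

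I now turn to the lower bounds, and assume (A1) and (A3). Proposition 2.1(ii), applied to $H$, gives $v\ge\delta^2$. For a block $B$ of $L$ consecutive integers, let $U_B=\delta^{-1}\sum_{i\in B}Z_i$. Given $m\ge1$, let $\partial B$ consist of the last $m$ elements of $B$ and the $m$ integers preceding $B$. For fixed $t$, put
$$X_i=E\{H(t;\dots,\eta_i)\mid\eta_{i-m},\dots,\eta_i\},\qquad Y_i=X_i+\delta Z_i,$$
$$\mathcal I(L,m)=L^{-1}\|E(U_B\mid Y_B,\eta_{\partial B})\|^2.$$
This is the Fisher information per observation for a shift of $Y_B$ when the boundary innovations are revealed.

**Lemma A.3.** (i) Let $X^{(1)},X^{(2)}\in\mathbb R^B$ be functions of $\eta$, with $\tau=\|X^{(1)}-X^{(2)}\|\le1$. For any index set $A$, the two quantities $L^{-1}\|E(U_B\mid X^{(j)}+\delta Z_B,\eta_A)\|^2$, $j=1,2$, differ by at most $C\tau^{1/2}$.

(ii) $\limsup\mathcal I(L,m)\le1/v(t)$ as $m/L+L\rho^m\to0$.

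**Proof.** Let $\mathcal G$ be a $\sigma$-field and $V=L^{-1/2}E(U_B\mid\mathcal G)$. For square integrable $\mathcal G$-measurable $\phi$,
$$\mathcal J(\phi):=2L^{-1/2}E(U_B\phi)-E\phi^2=\|V\|^2-\|V-\phi\|^2. \tag{13}$$
Since $\|V\|_4\le C$, truncating $V$ shows that $\sup_{|\phi|\le K}\mathcal J(\phi)$ is within $CK^{-2}$ of $\|V\|^2$.

Let $|\phi|\le K$ with $K\ge1$. Differentiating the Gaussian density shows that the maps
$$x\mapsto E\phi(x+\delta Z_B)^2\quad\text{and}\quad x\mapsto L^{-1/2}E\{U_B\phi(x+\delta Z_B)\}$$
are $CK^2$-Lipschitz, with $C$ free of $L$. Conditioning on $\eta$, the two quantities in (i) differ by at most $C(K^2\tau+K^{-2})$. Taking $K=\tau^{-1/4}$ proves (i).

The proof of (ii) has three steps. Let $B=\{1,\dots,L\}$.

*Step 1: the information without side information.* Let $e_i=G(t;\mathcal F_i)$, and let $\psi$ be a smooth compactly supported function of $e_B$ with $|\psi|\le K$. Two translates of $\psi$ whose windows are $l$ apart have covariance at most $CK^2\rho^l$ in absolute value. To see this, redraw in the later translate all $\eta_i$ up to the end of the earlier window, and use that $x\mapsto E\psi(x+\delta Z_B)$ is $CK$-Lipschitz.

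Let $l=\lceil L^{1/2}\rceil$, and split a long sum of translates into residue classes modulo $L+l$. Minkowski's inequality gives
$$\sigma_t^2(\psi)\le(L+l)(E\psi^2+CK^2\rho^l).$$
Integration by parts gives $E\dot\psi=E(U_B\psi)$. By Proposition 2.1(i),
$$v(t)L^{-1}\{E(U_B\psi)\}^2\le E\psi^2+o(1)$$
as $L\to\infty$, uniformly in $\psi$ for fixed $K$. By approximation in $\mathcal L^2$, this extends to all measurable $\psi$ bounded by $K$. Hence $\mathcal J(\psi)\le1/v(t)+o(1)$.

Letting $K\to\infty$ gives $\limsup L^{-1}\|E(U_B\mid e_B)\|^2\le1/v(t)$. Since $\|e_B-Y_B\|\le CL^{1/2}\rho^m\to0$, part (i) yields
$$\limsup L^{-1}\|E(U_B\mid Y_B)\|^2\le1/v(t). \tag{14}$$

*Step 2: an extremal score is determined by the interior of the block.* Let $\mathcal I^*\le\delta^{-2}$ be the upper limit in (ii), and take a sequence of pairs $(L,m)$ attaining it. Put $V=L^{-1/2}E(U_B\mid Y_B,\eta_{\partial B})$. Split $B$ into $N=\lceil(L/m)^{1/2}\rceil$ consecutive blocks $B_j$ of nearly equal length, and put
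$$V_j=L^{-1/2}E(U_{B_j}\mid Y_{B_j},\eta_{\partial B_j}).$$
Given all the $\eta_{\partial B_j}$, the pairs $(Y_{B_j},Z_{B_j})$ are independent, and the law of the $j$th depends only on $\eta_{\partial B_j}$. Therefore the $V_j$ are orthogonal, and $\sum_jV_j$ is the conditional expectation of $L^{-1/2}U_B$ given $Y_B$ and all these innovations. In particular, $V$ is an orthogonal projection of $\sum_jV_j$.

The smaller blocks also satisfy $m/|B_j|+|B_j|\rho^m\to0$. By the definition of $\mathcal I^*$,
$$\Big\|\sum_jV_j-V\Big\|^2=\sum_j\|V_j\|^2-\|V\|^2\le\mathcal I^*+o(1)-\|V\|^2\to0.$$
Since $\|V_1\|^2+\|V_N\|^2\le C/N\to0$, the interior sum $M=\sum_{1<j<N}V_j$ satisfies $\|M-V\|\to0$.

*Step 3: removing the side information.* Let $B^\circ=\{1,\dots,L-m\}$ and $A=B\setminus B^\circ$. Write $V=F(Y_{B^\circ},O)$, where $O=(\eta_{\partial B},Y_A)$.

Take an independent copy $\eta'$ of $\eta$. For $i\in B^\circ$, form $X_i'$ from $X_i$ by replacing $\eta_j$ with $\eta_j'$ for $j\le0$. For $i\in A$, form $X_i'$ by making that replacement for $j\in B^\circ$. Put $Y'=X'+\delta Z$ and $O'=(\eta_{\partial B},Y'_A)$.

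Geometric decay gives $E|X_B-X_B'|^2\le C$. The Kullback–Leibler divergence of the law of $(\eta,Y'_B)$ from that of $(\eta,Y_B)$ is at most $E|X_B-X'_B|^2/(2\delta^2)$, and so is bounded. Hence events whose probability tends to zero for $(\eta,Y_B)$ do so for $(\eta,Y'_B)$ as well. Because $Y'=Y$ on the interior blocks, substituting $Y'$ for $Y$ leaves $M$ unchanged. Therefore
$$F(Y'_{B^\circ},O')-M\to0\quad\text{in probability}.$$

Now $O'$ is a function of $(\eta_{\partial B},\eta'_{B^\circ},Z_A)$, whereas $(Y'_{B^\circ},M)$ is a function of $\{(\eta'_j)_{j\le0},\eta_{B^\circ},Z_{B^\circ}\}$. The two are independent. By Fubini's theorem, there are nonrandom values $o_L$ such that $F(Y'_{B^\circ},o_L)-M\to0$ in probability. The pairs $(Y'_{B^\circ},M)$ and $(Y_{B^\circ},M)$ have the same law. Thus $\phi=F(Y_{B^\circ},o_L)$, a function of $Y_B$ alone, satisfies $\phi-V\to0$ in probability.

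Let $\phi_K$ be $\phi$ truncated to $[-K,K]$. Then $\limsup\|\phi_K-V\|^2\le CK^{-2}$. Applying (13) without and with the boundary innovations,
$$L^{-1}\|E(U_B\mid Y_B)\|^2\ge\mathcal J(\phi_K)=\|V\|^2-\|V-\phi_K\|^2\ge\mathcal I^*-CK^{-2}-o(1).$$
Let $K\to\infty$ and compare with (14). □

Let $P_h$ be the law of the single series $\{h(i/n)+G(i/n;\mathcal F_i)\}_{i=1}^n$.

**Lemma A.4.** There are laws $\tilde P_h$ on an enlarged sample space with the following properties.

(i) The law of the first $n$ coordinates under $\tilde P_h$ is within $o(n^{-a})$ of $P_h$ in total variation, for every $a>0$ and uniformly in $h$.

(ii) For fixed Lipschitz $f$ and $\gamma=O\{(\log n/n)^{1/2}\}$, under $\tilde P_0$,
$$\log(d\tilde P_{\gamma f}/d\tilde P_0)=n^{1/2}\gamma\Delta_n-n\gamma^2I_n/2+o_p(1). \tag{15}$$
Here $\Delta_n$ does not depend on $\gamma$, $I_n=E\Delta_n^2$, and $\limsup I_n\le\int f^2/v$. Along any subsequence with $I_n\to I$, we have $\Delta_n\Rightarrow N(0,I)$.

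**Proof.** Take $m=\lceil\log^2n\rceil$ and $L=\lfloor n^{1/4}\rfloor$. Partition $\{1,\dots,n\}$ into blocks $B$ of length $L$ or $L+1$. Let $\tilde P_h$ be the joint law of
$$Y_i=h(i/n)+E\{H(i/n;\dots,\eta_i)\mid\eta_{i-m},\dots,\eta_i\}+\delta Z_i,\qquad i=1,\dots,n,$$
and all the $\eta_{\partial B}$. Conditioning on $\eta$ bounds the distance in (i) by $Cn^{1/2}\rho^m$.

For (ii), put $U_B^f=\delta^{-1}\sum_{i\in B}f(i/n)Z_i$. By the conditional independence used in Step 2 above, the likelihood ratio is $\prod_BR_B$, where
$$R_B=E\{\exp(\gamma U_B^f-\gamma^2\|U_B^f\|^2/2)\mid Y_B,\eta_{\partial B}\}.$$
Let $V_B=E(U_B^f\mid Y_B,\eta_{\partial B})$ and $\theta=|\gamma|L^{1/2}$, and note that $(n/L)\theta^3\to0$. Then $R_B=1+\gamma V_B+r_B$, where $Er_B=0$, $\|\gamma V_B\|_4\le C\theta$ and $\|r_B\|_4\le C\theta^2$. With probability tending to one, all $|R_B-1|\le1/2$. Expanding the logarithms gives
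$$\sum_B\log R_B=\gamma\sum_BV_B+\sum_Br_B-\frac{\gamma^2}2\sum_BV_B^2+O_p\{(n/L)\theta^3\}.$$

The summands are 1-dependent, so the second and third terms have variances $O\{(n/L)\theta^4\}$. The $V_B$ are martingale differences for the filtration generated by all boundary innovations and the successive blocks. This proves (15) with $\Delta_n=n^{-1/2}\sum_BV_B$. We also have $n^{-1}\sum_BV_B^2-I_n\to0$ in probability and $n^{-2}\sum_BEV_B^4\to0$, so the martingale central limit theorem gives the normal limit.

Finally, let $B(t)$ be the block containing $\lceil nt\rceil$. Then
$$I_n=\int_0^1\|V_{B(t)}\|^2/|B(t)|\,dt.$$
For fixed $t$, freezing $f$ and $H$ at time $t$ changes $U^f_{B(t)}$ and $Y_{B(t)}$ by $O(L^{3/2}/n)=o(1)$ in $\mathcal L^2$. By both parts of Lemma A.3, the integrand has upper limit at most $f(t)^2/v(t)$. It is bounded by $\delta^{-2}\sup f^2$, so the reverse Fatou lemma completes the proof. □

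**Proof. (Theorem 2.1(ii))** Subtract the known common trend. Series outside the group carry no information about $c$. Since $W$ is bounded, Lemma A.4(i) allows us to pass to the enlarged experiments.

Take $f=1$. Every subsequence has a further subsequence on which $I_n\to I\le1/v_*$. By (15), the experiments indexed by $h=n^{1/2}c$ are locally asymptotically normal along it. We have $I>0$, since part (i) of the theorem distinguishes local alternatives. The limit experiment consists of independent $N(h_l,1/I)$ observations subject to $\sum_lh_l=0$. In it, the efficient variance for $h_k$ is $(1-|\mathcal S_q|^{-1})/I$.

By the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Section 3.11), the limiting local minimax risk is at least the risk of the efficient normal law. This is $EW\{N(0,1/I)\}\ge EW\{N(0,v_*)\}$. □

**Proof. (Theorem 2.3)** In the setting of (7), conditions (A2) and (A4) hold. If $\Gamma>0$, then (6) holds for small $\varepsilon$, which proves (i). Part (iii) follows from (ii), because Proposition 2.1(ii) gives $d_{v_\delta}\le d_v$.

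It remains to prove (ii). Fix a Lipschitz $f$ and $\kappa>0$. By (15), the enlarged likelihood ratio at $\gamma_nf$ exceeds $p^{-\int f^2/v-\kappa/2}$ with $\tilde P_0$-probability tending to one. By Lemma A.4(i), any events $\mathcal A_n$ with $P_0(\mathcal A_n)$ bounded away from zero therefore satisfy $P_{\gamma_nf}(\mathcal A_n)\ge C^{-1}p^{-\int f^2/v-\kappa/2}$ for large $n$. It follows that
$$P_0\big(dP_{\gamma_nf}/dP_0<p^{-\int f^2/v-\kappa}\big)\to0, \tag{16}$$
since the event in (16) has $P_{\gamma_nf}$-probability at most $p^{-\int f^2/v-\kappa}$.

Choose $q\ne q'$ with $d=d_v(f_q-f_{q'})<a_q^{1/2}+a_{q'}^{1/2}$, labeled so that $a_q>0$. Choose $\beta_{q'}$ so that $f=f_q-f_{q'}-\beta_{q'}$ has $\int f^2/v=d^2$, and set the other $\beta$'s to zero. Let $x=a_q^{1/2}/(a_q^{1/2}+a_{q'}^{1/2})$. After a known curve is subtracted from all series, members of the two groups have laws
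$$P=P_{x\gamma_nf}\quad\text{and}\quad P'=P_{-(1-x)\gamma_nf}.$$
We have $x^2d^2<a_q$. If $a_{q'}>0$, then $(1-x)^2d^2<a_{q'}$. If $a_{q'}=0$, then $P'=P_0$.

Apply (16) to $xf$ and $-(1-x)f$ with a small $\kappa$. Let $\nu$ be $P_0$ conditioned on neither exceptional event occurring. Then $P\ge\pi\nu$ and $P'\ge\pi'\nu$ as measures, where $\pi|\mathcal S_q|\to\infty$, and either $\pi'|\mathcal S_{q'}|\to\infty$ or $\pi'\to1$.

We may therefore generate the data as follows. Independently mark each member of $\mathcal S_q$ with probability $\pi$, and each member of $\mathcal S_{q'}$ with probability $\pi'$. Draw the marked series from $\nu$, and the unmarked ones from the corresponding residual laws. The numbers $M$ and $M'$ of marked members of the two groups satisfy $M\to\infty$ in probability and $\operatorname{pr}(M'\ge1)\to1$.

Reveal which series are marked, and reveal the labels of all the others. Given this information and the data, all $\binom{M+M'}{M'}$ allocations of the marked series are equally likely. At most two of them give the same partition. Hence every estimator satisfies
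$$\operatorname{pr}(\tilde{\mathcal P}=\mathcal P_0)\le\operatorname{pr}(M'=0)+E\{2/(M+1)\}\to0.\qquad□$$
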